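# Consistency of Multiple Kernel Learning without Smoothness Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least-square regression penalized by a sum of reproducing kernel Hilbert space (RKHS) norms, known as multiple kernel learning or the nonparametric group Lasso. Bach (2008) gave a sufficient condition and a necessary condition for this estimator to select the right kernels. He assumed that every component of the target lies in its RKHS and also satisfies a range condition. For bounded kernels we remove both assumptions, keeping the same estimator and the same range of regularization parameters. We obtain a strict and a weak condition, which reduce to those of Bach in his setting. Each is exactly necessary and sufficient for a form of consistency in which the kernel weights need only converge. When the dependence between covariates is smooth, the conditions have a closed form in which components lying outside their RKHS do not appear. In particular, if all components lie outside, selection is consistent with no irrepresentable condition, even among exponentially many kernels.

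## 1. Introduction

A basic question about a sparsity-inducing penalty is whether it finds the relevant variables as the sample grows. For the Lasso, the answer is governed by the *irrepresentable condition*, which limits the correlation between relevant and irrelevant variables (Zhao and Yu, 2006; Zou, 2006; Wainwright, 2009). Bach (2008) found its analogue for the group Lasso of Yuan and Lin (2006). He then treated multiple kernel learning (MKL), where each group is an RKHS (Bach et al., 2004; Lin and Zhang, 2006).

His results for MKL (Theorems 11 and 12 of that paper) need two smoothness assumptions. Each additive component of the target must belong to its RKHS, and it must moreover lie in the range of the square root of the covariance operator. With a cubic spline kernel, a single kink already violates the first assumption. The treatment of more general targets was left open.

The finite-dimensional theory has since been extended to large classes of penalties (Vaiter et al., 2014; Fadili et al., 2018). In infinite dimension, the selection results for RKHS-norm penalties that we know of keep the target inside the RKHS. Two of them are closest to ours. Suzuki et al. (2011) extend Bach's conditions to elastic-net MKL, with bounded kernels, bounded noise and the same range condition. Guo et al. (2023) need no range condition for a functional elastic net, but assume Gaussian features, coefficients in the RKHS and an irrepresentable condition in operator norm.

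Ravikumar et al. (2009) and Bach (2009) allow a growing number of components, under smoothness and irrepresentability assumptions. Koltchinskii and Yuan (2010) bound the prediction error of MKL, and Garrigos et al. (2018) study support identification by an algorithm on a fixed sample.

In this paper the components are only assumed to be $L^2$ limits of RKHS functions. We make three contributions.

- We characterize model consistency for such targets, over the whole range $\mu_n\to0$, $n^{1/2}\mu_n\to\infty$ of Bach's theorem (Theorems 1 and 2). Neither compactness of the correlation operators nor a rate of eigenvalue decay is assumed.
- For smoothly dependent covariates we compute the conditions explicitly (Theorem 4). Only the components that belong to their RKHS contribute, so a lack of smoothness can turn an inconsistent problem into a consistent one.
- We allow the number of kernels to grow as $\exp(o(n\mu_n^2))$ (Theorem 7).

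Section 2 sets up the problem, and Section 3 states the results and compares their scope with that of Bach's theorems. Section 4 treats adaptive weights and Section 5 gives examples. The main proofs are in the appendices.

## 2. Covariance Operators and Problem Formulation

**Notations.** Let $X=(X_1,\dots,X_m)$ and let $Y$ be real and square integrable. For each $j$, $\mathcal F_j$ is a separable RKHS with measurable kernel $k_j$, and $\mathbb E k_j(X_j,X_j)<\infty$. Put
$$\phi_j=k_j(\cdot,X_j)-\mathbb E k_j(\cdot,X_j),\qquad S_jf=\langle f,\phi_j\rangle=f(X_j)-\mathbb Ef(X_j).$$
The operator $S_j:\mathcal F_j\to L^2(\mathbb P)$ is Hilbert–Schmidt. Let $\mathcal H_j$ be the closure of its range and $\Pi_j$ the orthogonal projection onto $\mathcal H_j$. For Gaussian or Sobolev kernels, $\mathcal H_j$ consists of all centered square-integrable functions of $X_j$, and $\Pi_j$ acts on centered variables as conditional expectation given $X_j$.

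The covariance operators are $\Sigma_{ij}=S_i^*S_j$ and $\Sigma_{iY}=S_i^*Y$. Hats denote their centered empirical versions, computed from $n$ i.i.d. observations. Sets of indices denote blocks, so that $S_Jf=\sum_{j\in J}S_jf_j$ on $\mathcal F_J=\prod_{j\in J}\mathcal F_j$. We write $\|\cdot\|$ for Hilbert and operator norms, and $|f|_d=\sum_jd_j\|f_j\|$.

The estimator includes an intercept, so we may assume $\mathbb EY=0$. We may also assume that each $S_j$ is injective, by replacing $\mathcal F_j$ with $(\ker S_j)^\perp$. Indeed, a part of $f_j$ in $\ker S_j$ is almost surely constant on the sample and only increases the penalty.

### 2.1 Assumptions

**(A1)** There are a nonempty set $J\subsetneq\{1,\dots,m\}$ and nonzero $\mathbf f_j\in\mathcal H_j$, $j\in J$, such that $\varepsilon=Y-\mathbf f$ is orthogonal to every $\mathcal H_i$, where $\mathbf f=\sum_{j\in J}\mathbf f_j$.

Thus the best additive predictor is sparse, while $\mathbb E(Y|X)$ need not be additive. We call $\mathbf f_j$ *smooth* if $\mathbf f_j=S_jf_j^*$ for some $f_j^*\in\mathcal F_j$, and *rough* otherwise. We write $s=|J|$.

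**(A2)** For some $c\in(0,1]$, $\|\sum_{j\in J}h_j\|^2\ge c\sum_{j\in J}\|h_j\|^2$ whenever $h_j\in\mathcal H_j$.

This is invertibility of the correlation operator of the relevant variables only. It makes their components identifiable.

**(A3)** The kernels are bounded and $\mathbb E(Y^2|X)$ is essentially bounded.

For bounded kernels, (A1–3) follow from the assumptions of Bach (2008). The next assumption is used for the closed form and for unbounded kernels.

**(A4)** For $j\in J$ and $k\ne j$, $\Pi_j\mathcal H_k\subset S_j\mathcal F_j$.

This concerns the covariates and not the target. It always holds in finite dimension, and it holds for Sobolev kernels when the bivariate densities are smooth (Section 5). Fukumizu et al. (2004) use an assumption of the same kind on conditional expectations. Under (A4), moments can replace boundedness:

**(A3′)** Assumption (A4) holds, and $\mathbb Ek_j(X_j,X_j)^2$ and $\mathbb E\,Y^2k_j(X_j,X_j)$ are finite for all $j$.

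### 2.2 The Estimator and Its Population Version

Given $\mu_n>0$ and weights $d^n\in(0,\infty)^m$, the MKL estimate $\hat f$ is any minimizer of
$$-\langle f,\hat\Sigma_{XY}\rangle+\tfrac12\langle f,\hat\Sigma_{XX}f\rangle+\tfrac{\mu_n}2|f|_{d^n}^2 \tag{1}$$
over $\mathcal F_1\times\dots\times\mathcal F_m$, where the index $X$ stands for all $m$ blocks. Its *pattern* is $\{j:\hat f_j\neq0\}$.

Fix $d\in(0,\infty)^m$. A *tuning* $(\mu_n,d^n)$, possibly data-dependent, is *admissible* if
$$\mu_n\to0,\qquad n^{1/2}\mu_n\to\infty,\qquad d^n\to d\qquad\text{in probability.}$$
This covers fixed weights as well as estimated ones, such as the usual trace normalization. A tuning is *model consistent* if, with probability tending to one, all minimizers of (1) have pattern $J$. It *fails* if, with probability tending to one, none does.

For $\ell\in(0,\infty)^J$, let $f(\ell)$ be the minimizer over $\mathcal F_J$ of
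$$\tfrac12\|\mathbf f-S_Jf\|^2+|f|_\ell, \tag{2}$$
and let $r(\ell)=\mathbf f-S_Jf(\ell)$. The minimizer exists by coercivity and convexity. It is unique because (A2) makes $S_J$ injective.

## 3. Consistency Results

### 3.1 Necessary and Sufficient Conditions

For $\lambda>0$ and $\delta\in(0,\infty)^J$, define
$$\rho(\lambda,\delta)=\max_{i\notin J}\frac{\|S_i^*r(\lambda\delta)\|}{\lambda d_i},\qquad \rho^+=\limsup_{(\lambda,\delta)\to(0,d_J)}\rho(\lambda,\delta),\qquad \rho^-=\liminf_{(\lambda,\delta)\to(0,d_J)}\rho(\lambda,\delta). \tag{3}$$
The numbers $\rho^\pm\in[0,\infty]$ are defined for every target. The *strict condition* is $\rho^+<1$ and the *weak condition* is $\rho^-\le1$. The next two theorems are proved in Appendix C.

**Theorem 1.** *Assume (A1–2), and either (A3) or (A3′). All admissible tunings are model consistent if and only if $\rho^+<1$.*

*Along any admissible model consistent tuning, $\|S_j\hat f_j-\mathbf f_j\|\to0$ in probability for $j\in J$. If all components are smooth, then also $\|\hat f_j-f_j^*\|\to0$ in probability.*

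**Theorem 2.** *Under the same assumptions, at least one admissible tuning is model consistent if and only if $\rho^-\le1$. If $\rho^->1$, every admissible tuning fails.*

As in Bach (2008) and Wainwright (2009), we solve the problem restricted to $J$ and test the remaining optimality conditions. The usual next step is an expansion around the target in the RKHS. That step is unavailable here, because the norm of the estimate diverges when a component is rough.

We show instead that the empirical optimality conditions are close to those of (2) *with slightly different weights*. This is why $\delta$ varies in (3). The comparison needs a bound that is uniform over $s$ ridge parameters of possibly different orders of magnitude. We prove such a bound with no logarithmic loss (Lemmas 12 to 14), which preserves the full range of $\mu_n$. That range cannot be extended to $\mu_n\asymp n^{-1/2}$ in general, as Proposition 6 of Bach (2008) shows in finite dimension.

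### 3.2 Closed Forms

We first recover the known conditions. Let $S_j=U_j\Sigma_{jj}^{1/2}$ be the polar decomposition, so that $C_{ij}=U_i^*U_j$ are the correlation operators. The results of this subsection and the next are proved in Appendix D.

**Proposition 3.** *Assume (A1–2) and the range condition: all components are smooth and $f_j^*=\Sigma_{jj}^{1/2}g_j$ with $g_j\in\mathcal F_j$. Then*
$$\rho^+=\rho^-=\max_{i\notin J}\frac1{d_i}\Big\|\Sigma_{ii}^{1/2}C_{iJ}C_{JJ}^{-1}\operatorname{Diag}(d_j/\|f_j^*\|)\,g_J\Big\|.$$

This is the quantity in Bach's conditions. Hence Theorem 1 contains his Theorem 11 for bounded kernels, and its finite-dimensional version through (A3′). It does not cover unbounded kernels that violate (A4).

The next theorem applies to all targets.

**Theorem 4.** *Assume (A1–2) and (A4). For each $i\notin J$ there is a unique bounded operator $B_i=(B_{ij})_{j\in J}:\mathcal F_J\to\mathcal F_i$ with $\Sigma_{iJ}=B_i\Sigma_{JJ}$, and it is compact. Let $J_0\subset J$ index the smooth components. Then*
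$$\rho^+=\rho^-=\max_{i\notin J}\frac1{d_i}\Big\|\sum_{j\in J_0}d_jB_{ij}\frac{f_j^*}{\|f_j^*\|}\Big\|. \tag{4}$$
*In particular, if all components are rough, then $\rho^+=0$ for every choice of weights.*

The operator $B_i$ is a regression operator in the sense of Lee et al. (2016). For the Lasso, each relevant variable enters the irrepresentable condition through its sign, and for the group Lasso through a unit vector. For a rough component, the unit vector $f_j(\ell)/\|f_j(\ell)\|$ oscillates more and more as $\ell\to0$ and tends weakly to zero. The compact operator $B_i$ therefore sends it to zero in norm. This has no counterpart in finite dimension.

### 3.3 Refinements

With one relevant kernel, we can identify exactly the designs for which rough targets drop out of the condition.

**Proposition 5.** *Let $J=\{1\}$ with $\mathcal F_1$ infinite dimensional, and regard $\rho^+$ as a function of $\mathbf f\in\mathcal H_1\setminus\{0\}$.*

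*(a) $\rho^+=0$ for all rough $\mathbf f$ if and only if, for each $i\neq1$, $\Sigma_{i1}=B_i\Sigma_{11}$ with $B_i$ compact.*

*(b) $\rho^+<\infty$ for all smooth $\mathbf f$ if and only if the same holds with $B_i$ bounded.*

By (b), the formula of Proposition 3 cannot in general be extended to the whole RKHS by continuity.

Theorem 2 concerns admissible tunings, whereas Bach's Theorem 12 is stated for any $\mu_n$ that gives convergence in RKHS norm. Under (A3′), that form of necessity also holds without the range condition.

**Proposition 6.** *Assume (A1–2) and (A3′), with all components smooth. Assume also that $\mathbb E(\varepsilon^2|X)>0$ almost surely, and that $S_i\mathcal F_i\cap S_J\mathcal F_J=\{0\}$ for $i\notin J$. Suppose that, for weights $d$ and some possibly data-dependent $\mu_n>0$, $\hat f_J\to f^*$ in probability and $\hat f$ has pattern $J$ with probability tending to one. Then the quantity (4) is at most one.*

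### 3.4 Growing Number of Kernels

Now take an infinite sequence of covariates and kernels, with $J$ fixed and finite. At sample size $n$ we use the first $m_n\geq\max J$ kernels. In (3) and (4), the maximum becomes a supremum over all $i\notin J$.

**Theorem 7.** *Assume (A1–3) with a common bound on the kernels, $\mathbb EY^4<\infty$, and fixed weights with $\inf_id_i>0$. Let $\mu_n\to0$ and $n\mu_n^2/\log(2m_n)\to\infty$. If $\rho^+<1$, the estimator is model consistent.*

*Moreover, (4) remains valid if (A4) holds and, for each $j\in J$, the set $\{S_j^{-1}\Pi_jS_if: i\notin J,\ \|f\|\le1\}$ is relatively compact in $\mathcal F_j$.*

The two parts are proved in Appendices C.3 and D.2.

## 4. Adaptive Multiple Kernel Learning

When smooth components violate the strict condition, one can reweight the penalty, following Zou (2006) and Bach (2008). RKHS norms are unsuitable for this purpose, since they diverge on rough components. We use empirical variances instead.

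Let $\hat f^{LS}$ minimize (1) with the penalty replaced by $\frac{\mu_n}2\sum_j\|f_j\|^2$. For $\gamma>0$, set
$$d_j^n=\langle\hat f_j^{LS},\hat\Sigma_{jj}\hat f_j^{LS}\rangle^{-\gamma/2},$$
and discard any kernel whose weight is infinite.

**Corollary 8.** *Let $m$ be fixed. Assume (A1), the inequality of (A2) for all $m$ spaces, and either (A3′), or (A3) together with the range condition. For any $\gamma>0$, if $\mu_n\to0$ and $n^{1/2}\mu_n\to\infty$, the reweighted estimator is model consistent.*

The proof is in Appendix D.5. For comparison, Theorem 18 of Bach (2008) needs the range condition, $\gamma>1$ and $\mu_n\propto n^{-1/3}$.

## 5. Examples

### 5.1 Sobolev Kernels

Let $X_j\in[0,1]$, and let every $\mathcal F_j$ be the Sobolev space $W^{q,2}[0,1]$ for an integer $q\ge1$.

**Corollary 9.** *Assume (A1), that $\mathbb E(Y^2|X)$ is bounded, and that $\mathbb EY^4<\infty$. Assume that $X_J$ has a positive continuous density on $[0,1]^J$. Assume that the pairs $(X_j,X_k)$, $j\in J$, $k\ne j$, have positive densities $p_{jk}$ that are uniformly bounded in $C^{q+1}([0,1]^2)$.*

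*If no component $\mathbf f_j$, $j\in J$, belongs to $W^{q,2}$, then MKL is model consistent for any fixed weights bounded away from zero, as soon as $\mu_n\to0$ and $n\mu_n^2/\log(2m_n)\to\infty$.*

**Proof.** Let $a$ and $b$ be the minimum and maximum of the density of $X_J$. The variance of a function of $X_J$ lies between $a$ and $b$ times its variance under the uniform law. Under the uniform law the coordinates are independent, so (A2) holds with $c=a/b$.

For $h(X_k)\in\mathcal H_k$, the projection onto $\mathcal H_j$ is given by $x\mapsto\int h(y)p_{jk}(x,y)\,dy/p_j(x)$, where $p_j$ is the marginal density. The $C^{q+1}$ norm of this function is at most $C\int|h|$, uniformly in $k$. This gives (A4). It also gives the compactness condition of Theorem 7, because the unit ball of $W^{q,2}$ is uniformly bounded and $C^{q+1}$ embeds compactly in $W^{q,2}$. Thus $\rho^+=0$ and Theorem 7 applies. ∎

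For cubic splines ($q=2$), it is enough that each component has a kink or a jump. The dependence between relevant and irrelevant variables must be smooth, but it need not be weak.

### 5.2 An Explicit Example

Let $(X_1,X_2)$ be two angles with density proportional to $1+\frac12\cos(x_2-3x_1)$. For both, use the mean-zero periodic functions with $\|f\|^2=\pi^{-1}\int_0^{2\pi}(f'')^2$, and take $d_1=d_2$. Let
$$Y=\cos3X_1+a|\sin X_1|+\varepsilon,$$
with independent Gaussian noise, so that $J=\{1\}$.

Conditional expectation given $X_1$ maps $\cos X_2$ and $\sin X_2$ to $\frac14\cos3X_1$ and $\frac14\sin3X_1$. It maps all higher frequencies to zero. Hence (A4) holds. Since $\|\cos(k\,\cdot)\|=k^2$, formula (4) gives
$$\rho^\pm=9/4\quad\text{if }a=0,\qquad\qquad\rho^\pm=0\quad\text{if }a\ne0.$$
Every admissible tuning fails for the analytic target, and every admissible tuning is model consistent once a kink of any size is added. The example also shows that these results are pointwise in the distribution: the convergence is not uniform as $a\to0$.

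## 6. Conclusion

Model consistency of multiple kernel learning does not require the target to lie in the RKHS. For bounded kernels it is governed by the two limits (3). For smoothly dependent covariates, these limits depend only on the components that do lie in the RKHS.

Several questions remain. The equivalences in Theorems 1 and 2 let the weights vary by $o(1)$, so they do not decide the case $\rho^-\le1\le\rho^+$ when the weights are held exactly fixed. For rough targets, consistency may persist for some $\mu_n$ below $n^{-1/2}$. It would also be useful to let $|J|$ grow and to treat other losses.

## Appendix A. Optimization Results

Under (A3) or (A3′), a second-moment computation in Hilbert–Schmidt norm shows that each $\hat\Sigma_{ij}-\Sigma_{ij}$ and $\hat\Sigma_{iY}-\Sigma_{iY}$ is $O_p(n^{-1/2})$. Put
$$e_n=\|\hat\Sigma_{JJ}-\Sigma_{JJ}\|+\|\hat\Sigma_{JY}-\Sigma_{JY}\|.$$
Let $\tilde f$ be any minimizer of (1) restricted to $\mathcal F_J$, and set
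$$\hat\lambda=\mu_n|\tilde f|_{d^n},\qquad\hat G_i=\hat\Sigma_{iY}-\hat\Sigma_{iJ}\tilde f,\qquad\hat\rho=\max_{i\notin J}\frac{\|\hat G_i\|}{\hat\lambda d_i^n}.$$
All bounds below hold simultaneously for all such $\tilde f$. We abbreviate "with probability tending to one" to w.h.p.

**Lemma 10.** *(a) As $(\lambda,\delta)\to(0,d_J)$, $S_jf_j(\lambda\delta)\to\mathbf f_j$ for $j\in J$. If all components are smooth, $f(\lambda\delta)\to f^*$.*

*(b) Suppose $\mu_n\to0$, $n^{1/2}\mu_n\to\infty$ and $d^n_J\to d_J$ in probability. Then the same conclusions hold for $\tilde f$ in probability. Moreover $\mu_n\|\tilde f\|^2\to0$ and $\hat\lambda\to0$ in probability, and $\min_{j\in J}\|\tilde f_j\|$ exceeds a positive constant w.h.p.*

**Proof.** We use the following fact: if $S_Jf^k\to S_Jf^*$ and $\limsup|f^k|_d\le|f^*|_d$, then $f^k\to f^*$. Indeed, $f^k$ is bounded and $S_J$ is injective, so $f^k\to f^*$ weakly. Weak lower semicontinuity of each norm then forces $\|f_j^k\|\to\|f_j^*\|$ for each $j$, which gives strong convergence.

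Let $L(f)=\frac12\|\mathbf f-S_Jf\|^2$. By (A1), $\inf L=0$.

(a) For any $g\in\mathcal F_J$,
$$L(f(\lambda\delta))+\lambda|f(\lambda\delta)|_\delta\le L(g)+\lambda|g|_\delta.$$
Hence $L(f(\lambda\delta))\to0$, and (A2) gives convergence of each component. In the smooth case, take $g=f^*$ and use the fact above.

(b) On $\mathcal F_J$, the first two terms of (1) differ from $L(f)-\frac12\|\mathbf f\|^2$ by at most $e_n(1+\|f\|^2)$. Thus w.h.p., for all $g$,
$$L(\tilde f)+\Big(\frac{\mu_n}2-Ce_n\Big)|\tilde f|_{d^n}^2\le L(g)+\frac{\mu_n}2|g|_{d^n}^2+e_n(2+\|g\|^2).$$
Since $e_n/\mu_n\to0$ and $L(g)$ can be arbitrarily small, $L(\tilde f)$ and $\mu_n|\tilde f|_{d^n}^2$ tend to zero. So does $\hat\lambda^2=\mu_n^2|\tilde f|_{d^n}^2$. By (A2), $S_j\tilde f_j\to\mathbf f_j\ne0$, which bounds $\|\tilde f_j\|$ from below. In the smooth case, $g=f^*$ gives $|\tilde f|_d\le|f^*|_d+o_p(1)$, and the fact above applies. ∎

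By the optimality conditions (Bach, 2008, Proposition 10),
$$\hat G_j=\hat\lambda d_j^n\,\tilde f_j/\|\tilde f_j\|\qquad\text{whenever }\tilde f_j\ne0. \tag{5}$$
Moreover $\tilde f$, extended by zero, minimizes (1) if and only if $\|\hat G_i\|\le\hat\lambda d_i^n$ for all $i\notin J$.

**Lemma 11.** *In the setting of Lemma 10(b), the following holds w.h.p. If $\hat\rho<1$, all minimizers of (1) have pattern $J$. If $\hat\rho>1$, none does.*

**Proof.** Two minimizers of (1) have the same centered fitted values and the same $|\cdot|_{d^n}$, since otherwise their midpoint would be strictly better. The same is true of the restricted problem, so $\hat\rho$ does not depend on $\tilde f$.

If $\hat\rho<1$, then $\tilde f$ is a global minimizer, and all global minimizers share its $\hat G_i$ and $\hat\lambda$. A nonzero block $i\notin J$ would require $\|\hat G_i\|=\hat\lambda d_i^n$. So all global minimizers are restricted minimizers, and their pattern is $J$ by Lemma 10(b). If $\hat\rho>1$, no restricted minimizer is a global one. ∎

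## Appendix B. Uniform Bounds on Empirical Covariance Operators

For $\kappa\in(0,\infty)^J$ and any index $i$, including $i\in J$, define
$$K=\operatorname{Diag}(\kappa_jI),\qquad A_\kappa=\Sigma_{JJ}+K,\qquad B_i(\kappa)=\Sigma_{iJ}A_\kappa^{-1}.$$
Since $S_J^*S_J\preccurlyeq A_\kappa$ and $K\preccurlyeq A_\kappa$,
$$\|S_JA_\kappa^{-1/2}\|\le1,\qquad\|K^{1/2}A_\kappa^{-1/2}\|\le1,\qquad\|B_i(\kappa)\|\le\|S_i\|(\min_j\kappa_j)^{-1/2}. \tag{6}$$
Let $D=\operatorname{Diag}(\Sigma_{jj})_{j\in J}$, $\nu=n^{-1/2}$ and $\Lambda=D+\nu I$.

In the rest of this appendix we assume (A2–3). We write $P_n$ and $P$ for empirical and population means. Constants $C$ depend only on $s$, $c$, the bounds in (A3) and, where it is assumed finite, $\mathbb EY^4$.

The first lemma bounds the entropy of the family $B_i(\kappa)$. For a single parameter, the monotonicity argument is familiar from the theory of ordered smoothers (Kneip, 1994; Bellec and Yang, 2019). With several parameters the operators do not commute, and we reduce to the ordered case by a contraction.

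**Lemma 12.** *Let $h_i(\kappa)=\Lambda^{1/2}B_i(\kappa)^*$ and $R=c^{-1}(s\sup_i\operatorname{tr}\Sigma_{ii})^{1/2}$. In Hilbert–Schmidt norm, the set $\{h_i(\kappa):\kappa\in[\nu,\infty)^J\}$ lies in the ball of radius $R$. For $u\in(0,1]$, it can be covered by $\exp(C\log^2(2/u))$ balls of radius $uR$.*

**Proof.** Put
$$\Gamma=\Lambda^{-1/2}(\Sigma_{JJ}+\nu I)\Lambda^{-1/2},\qquad N_\kappa=(K-\nu I)\Lambda^{-1},\qquad b=\Lambda^{-1/2}\Sigma_{Ji}.$$
By (A2) and the Cauchy–Schwarz inequality, $cI\preccurlyeq\Gamma\preccurlyeq sI$. Also $N_\kappa\succcurlyeq0$. The blocks of $b$ are $(\Sigma_{jj}+\nu I)^{-1/2}S_j^*S_i$, so $\|b\|_{HS}\le cR$. Therefore $h_i(\kappa)=(\Gamma+N_\kappa)^{-1}b$ has norm at most $R$.

Moreover, $h_i(\kappa)$ is the fixed point of
$$T_\kappa h=Q_\kappa\big((I-\Gamma/s)h+b/s\big),\qquad Q_\kappa=(I+N_\kappa/s)^{-1}.$$
This map is a contraction with factor $1-c/s$. If $\|h\|_{HS}\le R$, the argument of $Q_\kappa$ has norm at most $R$, and so does $T_\kappa h$.

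The operator $Q_\kappa$ is block diagonal. Its $j$-th block $Q_j(\kappa_j)$ lies between $0$ and $I$ and decreases with $\kappa_j$. Fix $x=(x_j)_{j\in J}$ with $\|x\|_{HS}\le R$, and let
$$q_j(t)=\langle x_j,Q_j(t)x_j\rangle_{HS}\in[0,\|x_j\|_{HS}^2].$$
For $t\le t'$ we have $0\preccurlyeq Q_j(t)-Q_j(t')\preccurlyeq I$, whence
$$\|(Q_j(t)-Q_j(t'))x_j\|_{HS}^2\le q_j(t)-q_j(t').$$
For $\eta\in(0,1]$, cut each interval $[0,\|x_j\|^2_{HS}]$ into $\lceil\eta^{-2}\rceil$ equal parts. This shows that $\{Q_\kappa x\}_\kappa$ contains an $\eta R$-net with at most $(2\eta^{-2})^s$ points.

Let $\mathcal N_0=\{0\}$. Let $\mathcal N_{l+1}$ be the union, over $h\in\mathcal N_l$, of such nets for $\{T_\kappa h\}_\kappa$. Then $|\mathcal N_l|\le(2\eta^{-2})^{sl}$. The numbers $a_l=\sup_\kappa\operatorname{dist}(h_i(\kappa),\mathcal N_l)$ satisfy $a_0\le R$ and $a_{l+1}\le(1-c/s)a_l+\eta R$. Hence
$$a_l\le R(e^{-lc/s}+\eta s/c).$$
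Take $\eta=uc/(2s)$ and $l=\lceil(s/c)\log(2/u)\rceil$. ∎

**Lemma 13.** *Let $V=\phi_J$, or let $V=Y$ if $\mathbb EY^4<\infty$. Then*
$$\mathbb E\max_{i\le m}\sup_{\kappa\in[\nu,\infty)^J}\|B_i(\kappa)(P_n-P)(\phi_J\otimes V)\|_{HS}\le C\sqrt{\frac{\log(2m)}n}.$$
*The same bound holds for $\mathbb E\max_{i\le m}\|(P_n-P)(\phi_i\otimes V)\|_{HS}$.*

**Proof.** We use two published results.

- For vectors $x_k$ in a Hilbert space and independent uniform signs $\zeta_k$, $\mathbb P(\|\sum_k\zeta_kx_k\|\ge t)\le2\exp(-t^2/(2\sum_k\|x_k\|^2))$ (Pinelis, 1994, Theorem 3.5).
- If a separable real process satisfies $\mathbb P(|W_h-W_{h'}|\ge t)\le2\exp(-t^2/(2\tau(h,h')^2))$ for a semimetric $\tau$ with covering numbers $N(u)$, then $\mathbb E\sup_h|W_h-W_{h_0}|\le C\int_0^\infty\sqrt{\log N(u)}\,du$ (van der Vaart and Wellner, 1996, Corollary 2.2.8).

By symmetrization, the first expectation is at most $2\mathbb E\sup_hW_h$, where
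$$W_h=\Big\|\frac1n\sum_{k=1}^n\zeta_k\,(h^*\Lambda^{-1/2}\phi_J^{(k)})\otimes V^{(k)}\Big\|_{HS}.$$
Here superscripts index the observations, and $h$ ranges over $0$ and all the $h_i(\kappa)$.

Let $\hat\Omega=P_n(\|V\|^2\phi_J\otimes\phi_J)$ and $\Omega=\mathbb E\hat\Omega$. Since $\mathbb E(\|V\|^2|X)$ is bounded, $\Omega\preccurlyeq C\Lambda$. Since $\phi_J$ is bounded and $\mathbb E\|V\|^4<\infty$, we have $\mathbb E\|\hat\Omega-\Omega\|\le C\nu$. As $\Lambda\succcurlyeq\nu I$, it follows that
$$\hat\Omega\preccurlyeq\xi\Lambda,\qquad\xi=C+\|\hat\Omega-\Omega\|/\nu,\qquad\mathbb E\xi\le C.$$

Conditionally on the data, the first result now shows that $W$ satisfies the increment condition with $\tau(h,h')=(\xi/n)^{1/2}\|h-h'\|_{HS}$. By the second result and Lemma 12,
$$\mathbb E_\zeta\sup_hW_h\le CR\sqrt{\xi/n}\int_0^1\sqrt{\log(2m)+\log^2(2/u)}\,du.$$
Taking expectations proves the first bound.

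For the second, symmetrize again and use $P_n(\|\phi_i\|^2\|V\|^2)\le CP_n\|V\|^2$. Then apply the first result with a union bound over $i$. ∎

For fixed $m$, the next lemma avoids the fourth moment of $Y$.

**Lemma 14.** *For each $i$ and each $t\ge1$,*
$$\mathbb E\sup_{\kappa\in[t\nu,\infty)^J}\frac{\|B_i(\kappa)(P_n-P)(Y\phi_J)\|}{\max_j\kappa_j}\le\frac Ct.$$

**Proof.** Put $u_j=\log\kappa_j$ and $W(u)=B_i(\kappa)(P_n-P)(Y\phi_J)$. For $E\subset J$, let $\partial_E=\prod_{j\in E}\partial/\partial u_j$.

The operator $K_j=\partial A_\kappa/\partial u_j$ depends only on $u_j$, and $0\preccurlyeq K_j\preccurlyeq A_\kappa$. Up to sign, $\partial_EA_\kappa^{-1}$ is the sum of the products $A_\kappa^{-1}K_{j_1}A_\kappa^{-1}\cdots K_{j_l}A_\kappa^{-1}$ over all orderings of $E$. It thus equals $A_\kappa^{-1/2}TA_\kappa^{-1/2}$ with $\|T\|\le s!$. By (6),
$$\mathbb E\|\partial_EB_i(\kappa)\phi_J\|^2=\|S_J(\partial_EA_\kappa^{-1})S_J^*S_i\|_{HS}^2\le(s!)^2\operatorname{tr}\Sigma_{ii}.$$
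As $\mathbb E(Y^2|X)$ is bounded, $\mathbb E\|\partial_EW(u)\|\le C\nu$ for all $u$ and $E$.

Let $w(u)=\exp(-s^{-1}\sum_ju_j)$, which is at least $1/\max_j\kappa_j$. For a fixed sample, all $\partial_EW$ are bounded on the orthant $O=[\log(t\nu),\infty)^J$. Integrating in each coordinate gives
$$w(u)W(u)=(-1)^s\int_{v\ge u}\partial_J(wW)(v)\,dv.$$
By the product rule, $\mathbb E\|\partial_J(wW)(v)\|\le C\nu w(v)$. Hence $\mathbb E\sup_O\|wW\|\le C\nu\int_Ow=Cs^s/t$. ∎

## Appendix C. Proofs of the Consistency Theorems

### C.1 Comparison with a Reweighted Population Problem

**Lemma 15.** *Assume (A1–2), and (A3) or (A3′). In the setting of Lemma 10(b), there is a random $\hat\delta$, converging to $d_J$ in probability, such that*
$$\max_{i\notin J}\|\hat G_i-S_i^*r(\hat\lambda\hat\delta)\|=o_p(\hat\lambda).$$

**Proof.** Put $\hat\kappa_j=\hat\lambda d_j^n/\|\tilde f_j\|$. By Lemma 10(b) and the definition of $\hat\lambda$, w.h.p.
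$$\mu_n(d_j^n)^2\le\hat\kappa_j\le C\hat\lambda,\qquad1+\|\tilde f\|\le C\hat\lambda/\mu_n. \tag{7}$$
In particular,
$$n^{-1/2}(1+\|\tilde f\|)=o_p(\hat\lambda). \tag{8}$$

*Step 1: an exact identity.* For every $\kappa$, let $f^\kappa=A_\kappa^{-1}\Sigma_{JY}$ and $G_i(\kappa)=\Sigma_{iY}-\Sigma_{iJ}f^\kappa$. Let
$$Z_i=(\hat\Sigma_{iY}-\Sigma_{iY})-(\hat\Sigma_{iJ}-\Sigma_{iJ})\tilde f,$$
so that $\hat G_i=\Sigma_{iY}-\Sigma_{iJ}\tilde f+Z_i$. By (5), $\hat G_j=\hat\kappa_j\tilde f_j$ for $j\in J$. This means that $\tilde f=f^{\hat\kappa}+A_{\hat\kappa}^{-1}Z_J$. Therefore, for all $i$, including $i\in J$,
$$\hat G_i-G_i(\hat\kappa)=Z_i-B_i(\hat\kappa)Z_J. \tag{9}$$

*Step 2: the right side of (9) is $o_p(\hat\lambda)$.* By (8), every $Z_i$ is $o_p(\hat\lambda)$.

Under (A3′), Lemma 16 below shows that $B_i(\kappa)$ is bounded when $\max_j\kappa_j$ is small. This suffices, by (7) and $\hat\lambda\to0$.

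Under (A3), write
$$Z_J=(P_n-P)(Y\phi_J)-(P_n-P)(\phi_J\otimes\phi_J)\tilde f-(P_n\phi_J)\big(P_nY-\langle P_n\phi_J,\tilde f\rangle\big). \tag{10}$$
For any fixed $t\ge1$, (7) gives $\hat\kappa\in[t\nu,\infty)^J$ w.h.p. We apply $B_i(\hat\kappa)$ to each of the three terms.

- The first, divided by $\hat\lambda$, is w.h.p. at most $C$ times the supremum in Lemma 14. As $t$ is arbitrary, Markov's inequality shows that this term is $o_p(\hat\lambda)$.
- The second is $O_p(n^{-1/2})\|\tilde f\|$ by Lemma 13.
- The third is $O_p(n^{1/4}n^{-1})(1+\|\tilde f\|)$ by (6).

By (8), the last two are also $o_p(\hat\lambda)$.

*Step 3: choice of the weights.* Put $\hat\delta_j=\|G_j(\hat\kappa)\|/\hat\lambda$ for $j\in J$. Since $\|\hat G_j\|=\hat\lambda d_j^n$, Step 2 gives $\hat\delta\to d_J$.

By definition of $f^\kappa$, we have $G_j(\hat\kappa)=\hat\kappa_jf_j^{\hat\kappa}$. By (A1), $G_i(\kappa)=S_i^*(\mathbf f-S_Jf^\kappa)$ for all $i$. Thus w.h.p.
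$$S_j^*(\mathbf f-S_Jf^{\hat\kappa})=\hat\lambda\hat\delta_j\,f_j^{\hat\kappa}/\|f_j^{\hat\kappa}\|,\qquad j\in J.$$
These are the optimality conditions of (2) at $\ell=\hat\lambda\hat\delta$. So $f^{\hat\kappa}=f(\hat\lambda\hat\delta)$ and $G_i(\hat\kappa)=S_i^*r(\hat\lambda\hat\delta)$. Step 2 for $i\notin J$ concludes the proof. ∎

### C.2 Proof of Theorems 1 and 2

For an admissible tuning, Lemma 15 gives
$$\hat\rho=(1+o_p(1))\,\rho(\hat\lambda,\hat\delta)+o_p(1),$$
with $(\hat\lambda,\hat\delta)\to(0,d_J)$ in probability. By Lemma 11, the tuning is model consistent if $\rho^+<1$, and it fails if $\rho^->1$. Along a model consistent tuning, $\hat f$ is w.h.p. a restricted minimizer, so the convergence statements follow from Lemma 10(b).

It remains to construct an admissible tuning that fails when $\rho^+\ge1$, and one that is model consistent when $\rho^-\le1$. Choose $(\lambda_k,\delta^k)\to(0,d_J)$ such that $\rho_k=\rho(\lambda_k,\delta^k)$ tends to $\rho^+$ in the first case and to $\rho^-$ in the second. Put, respectively,
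$$\theta_k=(1-1/k)\min(\rho_k,1)\qquad\text{or}\qquad\theta_k=(1+1/k)\max(\rho_k,1).$$
Then $\theta_k\to1$. For large $k$, the ratio $\rho_k/\theta_k$ is above one in the first case and below one in the second.

Let $f^k=f(\lambda_k\delta^k)$. At stage $k$, use the weights $\delta^k$ on $J$ and $\theta_kd_i$ off $J$, with parameter $\mu^{(k)}=\lambda_k/|f^k|_{\delta^k}$. By Lemma 10(a), $|f^k|_{\delta^k}$ is bounded below for large $k$, so $\mu^{(k)}\to0$.

Fix $k$ and let $\Phi(f)=L(f)+\frac12\mu^{(k)}|f|_{\delta^k}^2$. Up to a constant, $\Phi$ equals the objective (2) at $\ell=\lambda_k\delta^k$ plus $\frac12\mu^{(k)}(|f|_{\delta^k}-|f^k|_{\delta^k})^2$. The optimality of $f^k$ in (2) thus gives
$$\Phi(f)-\Phi(f^k)\ge\tfrac12\|S_J(f-f^k)\|^2+\tfrac12\mu^{(k)}(|f|_{\delta^k}-|f^k|_{\delta^k})^2.$$
Let $n\to\infty$ with the stage-$k$ tuning. Comparison with $f=0$ shows that $\tilde f=O_p(1)$, so
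$$\Phi(\tilde f)-\Phi(f^k)\le e_n(2+\|\tilde f\|^2+\|f^k\|^2)\to0.$$
Hence $\hat\lambda\to\lambda_k$, $\hat G_i\to S_i^*r(\lambda_k\delta^k)$ and $\hat\rho\to\rho_k/\theta_k$ in probability.

Choose an increasing sequence $n_k$ with two properties. First, $n_k^{1/2}\mu^{(k)}\ge k$. Second, for all $n\ge n_k$, the stage-$k$ value of $\hat\rho$ lies strictly on the same side of one as its limit, with probability at least $1-1/k$. Using stage $k$ for $n_k\le n<n_{k+1}$ defines an admissible tuning. By Lemma 11, it has the required behavior. ∎

### C.3 Proof of the First Part of Theorem 7

Lemma 10 involves only the kernels in $J$, so Lemma 11, (7) and (9) are unchanged.

Apply Lemma 13, with $V=Y$ and with $V=\phi_J$, to the first two terms of (10) and to the corresponding terms of $Z_i$. The centering term of $Z_i$ is $O_p(n^{-1/2})(1+\|\tilde f\|)$ uniformly in $i$, because the $\phi_i$ are uniformly bounded. The third term of (10) is handled by (6) as before. Thus
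$$\max_{i\le m_n}\|\hat G_i-G_i(\hat\kappa)\|=O_p\Big(\sqrt{\log(2m_n)/n}\Big)(1+\|\tilde f\|)=o_p(\hat\lambda),$$
by (7). Step 3 of Lemma 15 and $\inf_id_i>0$ give $\hat\rho\le\rho(\hat\lambda,\hat\delta)+o_p(1)$. Lemma 11 concludes the proof. ∎

## Appendix D. Proofs of the Closed Forms and Their Consequences

In D.1 and D.2, limits are taken as $(\lambda,\delta)\to(0,d_J)$, and we write $f=f(\lambda\delta)$ and $r=r(\lambda\delta)$. By Lemma 10(a), the norms $\|f_j\|$ are eventually bounded below. Hence $\kappa_j=\lambda\delta_j/\|f_j\|\to0$, and the optimality conditions of (2) read
$$S_j^*r=\kappa_jf_j=\lambda\delta_jf_j/\|f_j\|,\qquad j\in J. \tag{11}$$

### D.1 Proof of Proposition 3

We show that $r/\lambda$ converges in $L^2$. Its limit is the analogue of the minimal-norm certificate of Duval and Peyré (2015).

By Lemma 10(a), $\kappa_j/\lambda\to d_j/\|f_j^*\|$. By (11), $r=S_JA_\kappa^{-1}Kf^*$. Write $U_Jg=\sum_{j\in J}U_jg_j$. By (A2), $C_{JJ}=U_J^*U_J$ is invertible. Put
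$$u_\kappa=U_JC_{JJ}^{-1}(K/\lambda)g_J,\qquad u=U_JC_{JJ}^{-1}\operatorname{Diag}(d_j/\|f_j^*\|)g_J.$$
Then $u_\kappa\to u$. Since $S_J^*U_J=D^{1/2}C_{JJ}$, we have $S_J^*u_\kappa=Kf^*/\lambda$. So $r/\lambda=P_\kappa u_\kappa$, where $P_\kappa=S_JA_\kappa^{-1}S_J^*$.

By (6), $\|P_\kappa\|\le1$, and for $h\in\mathcal F_J$,
$$\|(I-P_\kappa)S_Jh\|=\|S_JA_\kappa^{-1}Kh\|\le\|K^{1/2}h\|\to0.$$
Therefore $P_\kappa\to I$ strongly on the closure of the range of $S_J$, which contains $u$. Hence $r/\lambda\to u$. Applying $S_i^*=\Sigma_{ii}^{1/2}U_i^*$ gives the formula. ∎

### D.2 Proof of Theorem 4 and of the Second Part of Theorem 7

Under (A4), for $j\in J$ and $k\neq j$, the map $N_{jk}=S_j^{-1}\Pi_j:\mathcal H_k\to\mathcal F_j$ is bounded by the closed graph theorem. So $M_{jk}=N_{jk}S_k$ is compact. With $M_{jj}=I$, we have $\Sigma_{jk}=\Sigma_{jj}M_{jk}$ for all $j\in J$ and all $k$.

**Lemma 16.** *Assume (A2) and (A4). Then $M_{JJ}$ is invertible, and for every $i$, $B_i(\kappa)$ stays bounded as $\max_j\kappa_j\to0$.*

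**Proof.** The operator $M_{JJ}-I$ is compact, and $M_{JJ}$ is injective because $\Sigma_{JJ}=DM_{JJ}$ is. By the Fredholm alternative, $M_{JJ}$ is invertible.

Let $F_\kappa=(D+K)^{-1}D$. It has norm at most one and tends strongly to $I$. From $A_\kappa=(D+K)(I+F_\kappa(M_{JJ}-I))$ we get
$$B_i(\kappa)^*=\big(I+F_\kappa(M_{JJ}-I)\big)^{-1}F_\kappa M_{Ji}.$$
By compactness of $M_{JJ}-I$, the operator being inverted tends to $M_{JJ}$ in norm. ∎

For $i\notin J$, let $B_i=(M_{JJ}^{-1}M_{Ji})^*$. This operator is compact, and $\Sigma_{JJ}B_i^*=DM_{Ji}=\Sigma_{Ji}$. It is unique because $\Sigma_{JJ}$ has dense range.

The identity $S_i^*=B_iS_J^*$ holds on the range of $S_J$, hence on its closure, which contains $r$. By (11),
$$\frac{S_i^*r}\lambda=\sum_{j\in J}\delta_jB_{ij}\frac{f_j}{\|f_j\|}. \tag{12}$$
It remains to find the limits of the unit vectors.

*Rough components.* We have $S_jf_j\to\mathbf f_j$. If $\|f_j\|$ stayed bounded along a sequence, a weak limit point $g$ would satisfy $S_jg=\mathbf f_j$, contradicting roughness. So $\|f_j\|\to\infty$ and $S_j(f_j/\|f_j\|)\to0$. Since $S_j^*$ has dense range, $f_j/\|f_j\|\to0$ weakly.

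*Smooth components.* Let $z_k=\mathbf f_k-S_kf_k\in\mathcal H_k$, which tends to zero by Lemma 10(a). For $k\ne j$ we have $S_j^*z_k=\Sigma_{jj}N_{jk}z_k$. Substituting $r=\sum_{k\in J}z_k$ in (11) yields
$$f_j=(\Sigma_{jj}+\kappa_jI)^{-1}\Sigma_{jj}\Big(f_j^*+\sum_{k\in J\setminus\{j\}}N_{jk}z_k\Big).$$
Hence $f_j\to f_j^*$ in norm.

A compact operator maps bounded weakly convergent sequences to norm convergent ones. So (12) gives (4), and Theorem 4 is proved.

For Theorem 7, let $w$ be the difference between $(\delta_jf_j/\|f_j\|)_{j\in J}$ and its weak limit. Then
$$\sup_{i\notin J}\|B_iw\|=\sup_x|\langle x,(M_{JJ}^{-1})^*w\rangle|,$$
where $x$ ranges over $\{M_{Ji}g:i\notin J,\ \|g\|\le1\}$. This set is relatively compact by assumption. As $w$ is bounded and tends weakly to zero, the supremum tends to zero. So (12) converges uniformly in $i$, and (4) follows because $\inf_id_i>0$. ∎

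### D.3 Proof of Proposition 5

If a bounded $B_i$ exists, (12) holds. This gives the "if" part of (b). Together with the argument for rough components in D.2, it gives the "if" part of (a).

For the converses, let $T=S_1S_1^*$ on $\mathcal H_1$, and let
$$r^\kappa=\mathbf f-S_1f^\kappa=\kappa(T+\kappa I)^{-1}\mathbf f.$$
As in Step 3 of Lemma 15, $r^\kappa=r(\ell)$ with $\ell=\|S_1^*r^\kappa\|$, and $\ell\to0$ as $\kappa\to0$. Hence, for $i\ne1$,
$$\rho^+\ge\frac{d_1}{d_i}\limsup_{\kappa\to0}\frac{\|S_i^*r^\kappa\|}{\|S_1^*r^\kappa\|}. \tag{13}$$

(b) For $\mathbf f=S_1f^*$, the ratio in (13) is $\|B_i(\kappa)f^*\|/\|f^\kappa\|$, and $f^\kappa\to f^*$. If $\rho^+$ is finite for every $f^*\neq0$, the uniform boundedness principle gives $\sup_k\|B_i(1/k)\|=C<\infty$. Then, for all $g$,
$$\|\Sigma_{i1}g\|=\lim_k\|B_i(1/k)\Sigma_{11}g\|\le C\|\Sigma_{11}g\|.$$
So the map $\Sigma_{11}g\mapsto\Sigma_{i1}g$ extends to a bounded operator $B_i$.

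(a) Let $(v_p)$ be an orthonormal eigenbasis of $T$, with eigenvalues $\sigma_p\downarrow0$. The vectors $S_1^*v_p$ form an orthogonal basis of $\mathcal F_1$. Define $B$ on their span by $BS_1^*v_p=S_i^*v_p$. If the norm of $B$ on $\operatorname{span}\{S_1^*v_p:p>N\}$ tends to zero with $N$, then $B$ extends to a compact operator satisfying $\Sigma_{i1}=B\Sigma_{11}$.

Otherwise there is $\beta>0$ such that, for every $N$, some $u\in\operatorname{span}\{v_p:p>N\}$ satisfies $\|S_1^*u\|=1$ and $\|S_i^*u\|\ge\beta$. Such a $u$ has $\|Tu\|^2\le\sigma_{N+1}$. Starting from $\kappa_0=1$, choose successively for $k\geq1$:

1. the number $c_k=k(1+\sum_{l<k}c_l\|u_l\|)$;
2. a vector $u_k$ as above, using only eigenvectors beyond those already used, with $c_k\|Tu_k\|\le2^{-k}\kappa_{k-1}$;
3. a number $\kappa_k\in(0,\kappa_{k-1}/2]$ with $\|(T+\kappa_kI)^{-1}Tu_k-u_k\|\le1/k$.

The series $\mathbf f=\sum_kc_kTu_k$ converges in $\mathcal H_1$. It is rough, since a preimage under $S_1$ would have the orthogonal components $c_kS_1^*u_k$, of norm $c_k\ge k$. Splitting the series into $l<k$, $l=k$ and $l>k$ gives
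$$\|r^{\kappa_k}/(\kappa_kc_k)-u_k\|\le3/k.$$
By (13), $\rho^+\ge\beta d_1/d_i>0$ for this rough target. ∎

### D.4 Proof of Proposition 6

Suppose that the quantity (4) equals $\rho>1$. Let $i$ attain the maximum, and let $v$ be the unit vector in the direction of the corresponding sum. Put $\psi=S_iv-S_JB_i^*v$. By assumption $\psi\ne0$. Moreover $\psi$ is orthogonal to the range of $S_J$ and to $\varepsilon$.

We work on the event that $\hat f$ has pattern $J$, and take $\tilde f=\hat f_J$. By (5) and $\hat f_J\to f^*$,
$$\langle v,B_i\hat G_J\rangle=\hat\lambda(\rho d_i+o_p(1)),$$
which exceeds $\hat\lambda d_i$ w.h.p.

Next, $\langle v,\hat G_i-B_i\hat G_J\rangle$ is the empirical covariance of $\psi$ and $\varepsilon+S_J(f^*-\hat f_J)$. The empirical covariance of $\psi$ and $\phi_J$ is $O_p(n^{-1/2})$, so
$$\langle v,\hat G_i-B_i\hat G_J\rangle=P_n(\psi\varepsilon)+o_p(n^{-1/2}).$$
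The variable $\psi\varepsilon$ has mean zero and finite positive variance. By the central limit theorem, the last display is positive with probability tending to $1/2$. So $\|\hat G_i\|>\hat\lambda d_i$ with probability at least $1/2-o(1)$, which contradicts the optimality of $\hat f$. ∎

### D.5 Proof of Corollary 8

Apply the proof of Lemma 10(b) to all $m$ kernels, with $\|f\|$ in place of $|f|_{d^n}$. It gives $\mu_n\|\hat f^{LS}\|^2\to0$ and $S_j\hat f_j^{LS}\to\mathbf f_j$, where $\mathbf f_j=0$ for $j\notin J$. The empirical variance of $\hat f_j^{LS}$ differs from $\|S_j\hat f_j^{LS}\|^2$ by $O_p(n^{-1/2})\|\hat f^{LS}\|^2=o_p(1)$.

Hence, in probability, $d_j^n\to\|\mathbf f_j\|^{-\gamma}$ for $j\in J$ and $d_i^n\to\infty$ for $i\notin J$. Lemma 15 uses only the weights on $J$. Combined with Theorem 4 or Proposition 3, it gives $\|\hat G_i\|/\hat\lambda=O_p(1)$ for $i\notin J$. So $\hat\rho\to0$, and Lemma 11 applies. ∎
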